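\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ReLU}{\mathrm{ReLU}}

\title{On the Gap Between Convex Covers and Convex Partitions of Piecewise Linear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complexity of a continuous and piecewise-linear (CPWL) function, such as a ReLU or Maxout neural network, is commonly measured by the least number of convex sets that fill the input space and on which the function is affine. Some authors let these sets overlap, while others require a partition. We ask how far apart the two counts can be. In the analogous problems for Boolean matrices and Boolean functions, a cover can always be replaced by a partition of quasi-polynomial size. We show that this fails for convex sets. We construct an explicit CPWL function $f\colon\R^d\to[0,1]$ that is affine on each of $d^{O(\log\log d)}$ polyhedra covering $\R^d$, but whose convex partitions have $\exp(\Omega(d^{1/10}))$ regions. The lower bound holds for every CPWL function that differs from $f$ by less than $1/2$ at each point. Consequently, the worst-case cost of replacing a cover of size $q$ by a partition lies between $2^{q^{\Omega(1/\log\log q)}}$ and $2^{q-1}$.
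\end{abstract}

\section{Introduction}

Neural networks (NNs) built from affine layers and from ReLU, Maxout, or linear-spline activations compute continuous and piecewise-linear (CPWL) functions. The number of linear regions of these functions has become a standard way to compare architectures, both in the extremal case \cite{Montufar2014} and on average \cite{Hanin2019}. The set on which a CPWL function agrees with one of its affine pieces need not be convex, or even connected. One therefore often breaks it into convex sets and counts those. Two conventions are in use.

\begin{itemize}
\item {\em Convex partitions.} Goujon, Etemadi, and Unser \cite{Goujon2024} define the number $\kappa_f$ of convex linear regions of $f$ as the least size of a partition of $\R^d$ into convex sets on which $f$ is affine. They use it to measure the complexity of both an NN and its activation functions. Their bounds for sums and compositions rest on arrangements of convex partitions, where it matters that the interiors are disjoint.

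\item {\em Convex covers.} Chen, Garudadri, and Rao \cite{Chen2022} only ask that the convex sets cover $\R^d$. We write $q_f$ for the resulting minimum. They prove that a ReLU NN with $O(q_f^2)$ hidden neurons computes $f$, whatever the dimension. Lindsey \cite{Lindsey2026} shows that the cover number is lower semicontinuous under pointwise convergence.
\end{itemize}

The distinction is easy to overlook. For instance, the comparison of definitions in \cite{Stargalla2025} lists both \cite{Chen2022} and \cite{Goujon2024} under a single notion of convex region. Clearly $q_f\le\kappa_f$. In the other direction, the known estimates pass through the number of affine pieces. They are polynomial in a fixed dimension, with a degree that grows with the dimension \cite{Goujon2024,Lindsey2026,Zanotti2025}. This leaves the following question, which does not seem to have been studied: {\em if a CPWL function has a small convex cover, must it have a small convex partition?}

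The discrete analogues suggest a positive answer, up to a quasi-polynomial loss. If all the entries of a Boolean matrix are covered by $q$ monochromatic rectangles, then the matrix has a partition into $2^{O(\log^2q)}$ monochromatic rectangles \cite{Aho1983}. If $\{0,1\}^d$ is covered by $q$ subcubes on which a Boolean function is constant, then this function has a decision tree, and hence a partition into such subcubes, of size $2^{O(\log^2q\log d)}$ \cite{Ehrenfeucht1989,Jukna1999}. Both results use the fact that the whole domain is covered, as it is in our question. On the geometric side, the classical lower bound for convex partitions of polyhedra \cite{Chazelle1984} limits the volume that a single convex set can occupy. An argument of this kind applies equally to covers, so it cannot separate the two numbers.

We answer the question in the negative and obtain three results.
\begin{enumerate}[label=(\roman*)]
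\item Construction of an explicit CPWL NN on $\R^{n^2}$ with a convex cover of size $n^{O(\log\log n)}$ and with $\exp(\Omega(n^{1/5}))$ convex linear regions. In particular, $\kappa_f$ admits no quasi-polynomial bound in terms of $q_f$ and $d$.
\item Extension of the lower bound to every approximation of this NN with error less than $1/2$. The threshold is optimal because the NN takes its values in $[0,1]$.
\item A lower bound on the size of certain partitions of the sparse acyclic digraphs into families closed under intersection. This is the step that exploits disjointness.
\end{enumerate}

Section \ref{sc:prelim} collects the definitions. Section \ref{sc:gap} contains the construction and the main theorem, and Section \ref{sc:lower} presents the two steps of the lower bound. All proofs are in the appendices.

\section{Mathematical Preliminaries}
\label{sc:prelim}

\subsection{CPWL Functions, Convex Covers, and Convex Partitions}

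We write $[n]=\{1,\ldots,n\}$ and $\ReLU(x)=\max(x,0)$. A function $f\colon\R^d\to\R$ is CPWL if it is affine on each of finitely many closed polyhedra that cover $\R^d$. Its affine pieces are the affine functions with which it agrees on some nonempty open set. Their number is denoted by $\rho_f$.

\begin{definition}[Linear convex covers and partitions]
A linear convex cover of $f$ is a finite family of closed convex sets whose union is $\R^d$ and on each of which $f$ is affine. It is a linear convex partition if its members, then called regions, have nonempty and pairwise-disjoint interiors. The least sizes of such a cover and of such a partition are $q_f$ and $\kappa_f$, respectively.
\end{definition}

The regions are not required to meet face to face. A lower bound on $\kappa_f$ therefore also applies to every polyhedral complex on whose cells $f$ is affine, and to the activation regions of every ReLU NN that computes $f$. The following elementary bound serves as a benchmark.

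\begin{proposition}
\label{pr:upper}
Every CPWL function satisfies $\rho_f\le q_f\le\kappa_f\le 2^{q_f-1}$.
\end{proposition}

\subsection{A Useful Property of Digraphs}

A digraph on a finite set $V$ is identified with its set of arcs $(j,k)\in V^2$, where $j\ne k$. The vertex $j$ is the tail of the arc and is an in-neighbor of $k$. All cycles are directed, and two opposite arcs form a cycle of length $2$. From now on, we fix $n\ge4$ and set
\begin{equation}
g=2\lceil\log_2\log_2n\rceil .
\end{equation}

\begin{lemma}
\label{lm:pair}
Consider a digraph with at least one and at most $n$ vertices and with no cycle of length at most $g$. Then, there are vertices $a$ and $b$, possibly equal, that have no common in-neighbor.
\end{lemma}

We claim no novelty for Lemma \ref{lm:pair}. It combines the halving argument of Erd\H{o}s for tournaments \cite{Erdos1963} with the passage to a power of the digraph, which is familiar from the study of dominated sets in digraphs of large girth \cite{Anbalagan2015}. Proposition \ref{pr:upper} and Lemma \ref{lm:pair} are proved in Appendix \ref{ap:prelim}.

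\section{A CPWL NN with a Small Cover and No Small Partition}
\label{sc:gap}

\subsection{Construction}

A point $\x\in\R^{n^2}$ has one coordinate $s_k$ for each $k\in[n]$ and one coordinate $u_e=u_{jk}$ for each ordered pair $e=(j,k)$ of distinct elements of $[n]$. Let $\Lambda_0$ be the set of the affine functions
\begin{equation}
\label{eq:common}
s_k,\qquad u_e,\qquad \sum_{e\in\Gamma}(u_e-40),
\end{equation}
where $k$ and $e$ range over all indices and $\Gamma$ ranges over the cycles of length at most $g$ in the complete digraph on $[n]$. For $j\in[n]$, we put
\begin{equation}
\mu_{jj}=5-s_j,\qquad \mu_{jk}=s_k-u_{jk}\quad(k\ne j),
\end{equation}
and $\Lambda_j=\Lambda_0\cup\{1\}\cup\{\mu_{jk}\colon k\in[n]\}$, where $1$ is the constant function. Our NN has one hidden layer with $n$ multivariate units:
\begin{equation}
\label{eq:f}
f_n=\sum_{j=1}^n\varphi_j,\qquad \varphi_j(\x)=\ReLU\Big(\min_{\lambda\in\Lambda_j}\lambda(\x)\Big).
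\end{equation}

The unit $\varphi_j$ vanishes outside the polyhedron
\[
B_j=\{\x\colon\lambda(\x)\ge0\text{ for all }\lambda\in\Lambda_j\}.
\]
These polyhedra are pairwise disjoint. Indeed, a point of $B_j\cap B_k$ would satisfy $u_{jk}+u_{kj}\le s_k+s_j\le10$, whereas the cycle of length $2$ requires $u_{jk}+u_{kj}\ge80$. Hence, $0\le f_n\le1$.

It helps to think of $[n]$ as a set of players. A small value of $u_{jk}$ means that $j$ beats $k$. A large value of $s_k$ means that $k$ has withdrawn and need not be beaten. The functions \eqref{eq:common} exclude short cycles of victories, and $\varphi_j$ is positive when $j$ is present and beats all the other players who are present.

\subsection{Upper Bound on the Size of a Cover}

By Lemma \ref{lm:pair}, there are two players such that nobody present beats both. Naming these two rules out all the others at once, and it does so through linear inequalities. This leads to a small cover.

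\begin{proposition}
\label{pr:cover}
The function $f_n$ has a linear convex cover by at most $2n^{g+2}$ polyhedra.
\end{proposition}

\subsection{Separation Between Covers and Partitions}

At a given point, many pairs of players may serve this purpose, so the polyhedra of Proposition \ref{pr:cover} overlap. Our main theorem shows that overlaps cannot be avoided, however the convex sets are chosen.

\begin{theorem}
\label{th:main}
Let $n\ge4$. The function $f_n\colon\R^{n^2}\to[0,1]$ satisfies $q_{f_n}\le2n^{g+2}$. On the other hand, every CPWL function $h$ with $|h(\x)-f_n(\x)|<1/2$ for all $\x$, and in particular $h=f_n$, satisfies
\begin{equation}
\kappa_h>\frac{1}{2n}\,2^{n^{1/5}/8}.
\end{equation}
\end{theorem}

\begin{corollary}
\label{cr:extremal}
Let $\kappa_{\max}(q)$ be the largest value of $\kappa_f$ over all dimensions and all CPWL functions with $q_f\le q$. For all sufficiently large $q$,
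\begin{equation}
q^{1/(16\log_2\log_2q)}\le\log_2\kappa_{\max}(q)\le q-1.
\end{equation}
\end{corollary}

\begin{corollary}
\label{cr:exponent}
Let $\eta(d)$ be the least exponent such that $\kappa_f\le q_f^{\eta(d)}$ for every CPWL function $f$ on $\R^d$. Then, $d^{1/10-o(1)}\le\eta(d)\le2d$.
\end{corollary}

\begin{corollary}
\label{cr:geometric}
There are $n$ pairwise-disjoint open convex polyhedra in $\R^{n^2}$ such that the complement of their union is a union of $n^{O(\log\log n)}$ convex polyhedra, while every decomposition of this complement into closed convex sets with pairwise-disjoint interiors has $\exp(\Omega(n^{1/5}))$ members.
\end{corollary}

Proposition \ref{pr:cover} and the corollaries are proved in Appendix \ref{ap:gap}, and Theorem \ref{th:main} in Appendix \ref{ap:lower}. We note three implications.

\begin{itemize}
\item The choice of convention matters for activation complexity. If the complexity of a multivariate activation is measured by covers, then the number of convex linear regions of an NN has no quasi-polynomial bound, even for a single unit. The unit $f_n$ is an example.
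\item The bounds on the size of a polyhedral complex in terms of $q_f$, such as that of \cite[Theorem A]{Lindsey2026}, cannot be made quasi-polynomial in $q_f$ and $d$. This remains true if the face-to-face condition is dropped.
\item The obstruction does not come from the requirement of exact representation. The constant $1/2$ approximates $f_n$ with error $1/2$ and has one region. Any smaller error already requires $\exp(\Omega(n^{1/5}))$ regions.
\end{itemize}

\section{Lower Bound on the Number of Convex Regions}
\label{sc:lower}

\subsection{From Convex Regions to Families of Digraphs}

Let $\G_t(V)$ be the set of acyclic digraphs on $V$ in which every vertex is the tail of at most $t$ arcs. It is closed under intersection.

\begin{definition}[Admissible partition]
\label{df:admissible}
A partition of $\G_t(V)$ into nonempty classes is admissible if every class $C$ has the following properties:
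\begin{enumerate}[label=(\roman*)]
\item if $G,G'\in C$, then $G\cap G'\in C$;
\item for every $j\in V$, there is a set $S(C,j)\subseteq V\setminus\{j\}$ of size at most $t$ such that no member of $C$ contains all the arcs of $\{j\}\times S(C,j)$.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{pr:reduction}
Let $h$ be as in Theorem \ref{th:main}, and put $M=\kappa_h$ and $t=\lfloor\log_2(Mn)\rfloor+1$. If $t<n/2-1$, then there is a set $V\subseteq[n]$ with $|V|\ge n/2$ such that $\G_t(V)$ has an admissible partition into at most $M$ classes.
\end{proposition}

Property (i) is obtained by encoding digraphs as points whose coordinates have widely separated magnitudes, a device related to the stretched grids of \cite{Bukh2011}. Property (ii) comes from withdrawals. A convex set that contains no point where $j$ wins must exclude such points through one nonnegative combination of the conditions for $j$ to win. If this combination involves many players, then it fails once a random half of the players withdraw.

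\subsection{Size of Admissible Partitions}

\begin{theorem}
\label{th:comb}
If $\G_t(V)$ has an admissible partition into at most $2^{t-1}$ classes, then $|V|<2^{14}t^5$.
\end{theorem}

Disjointness is essential here. For each vertex $a$, the digraphs in which $a$ has no in-neighbor form a family closed under intersection. These $|V|$ families cover $\G_t(V)$. If $t<|V|-1$, each of them is covered by $|V|-1$ subfamilies that satisfy both (i) and (ii), obtained by naming one missing arc with tail $a$.

To prove Theorem \ref{th:comb}, we fix the outgoing arcs of more and more vertices. Each class that remains possible has a least member. Given two classes, the union of their least members cannot belong to both. Fixing the arcs required by one of them therefore tends to force the other to require more. This comparison of pairs is in the spirit of the clique-versus-independent-set protocol of Yannakakis \cite{Yannakakis1991}. Here, however, the class that loses a comparison need not be eliminated, so we measure progress with a potential function. In the end, a single class is left, and Property (ii) produces a digraph outside it. The details are in Appendix \ref{ap:lower}.

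\subsection{Discussion of the Bounds}

We have not optimized the exponent $1/5$. The factor $\log\log q$ in Corollary \ref{cr:extremal} comes from the cycles in \eqref{eq:common}. Their length cannot be bounded by a constant, because there are digraphs of arbitrarily large girth in which every two vertices have a common in-neighbor \cite{Anbalagan2015}. We do not know whether $\kappa_{\max}(q)\ge2^{q^c}$ holds for a constant $c>0$ and all large $q$. Our construction also needs the dimension to grow, and it does not determine the gap for fixed $d$ as $q$ tends to infinity.

\section{Conclusion}

We have compared two definitions of the number of convex pieces of a CPWL function and found that they are not related even quasi-polynomially. An explicit NN has a convex cover of nearly polynomial size, whereas all its convex partitions, and those of all its nontrivial approximations, have a size that is exponential in a power of the dimension. Convex sets thus behave differently from rectangles and subcubes. In high dimension, a statement about the number of convex regions should specify whether the regions may overlap.

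\newpage
\appendix
\section*{Appendices}

\section{Proofs for Section \ref{sc:prelim}}
\label{ap:prelim}

\begin{proof}[Proof of Proposition \ref{pr:upper}]
Take a linear convex cover of minimal size. Its members with empty interior lie in finitely many hyperplanes. The union of the other members is thus closed and dense, so it equals $\R^d$. By minimality, every member has nonempty interior and carries a unique affine piece. The union of the interiors is dense, so every affine piece occurs. This gives $\rho_f\le q_f$, and $q_f\le\kappa_f$ is immediate.

We show by induction on $k$ that a closed convex set $P$ with nonempty interior, contained in the union of $k$ members of the cover, can be partitioned into at most $2^{k-1}$ convex regions on which $f$ is affine. If the $k$ members carry the same piece, one region suffices. Otherwise, two members $U$ and $U'$ carry different pieces and so have disjoint interiors. Choose a nonconstant affine function $\ell$ with $\ell\ge0$ on $U$ and $\ell\le0$ on $U'$. Split $P$ into $P\cap\{\ell\ge0\}$ and $P\cap\{\ell\le0\}$, and discard a half if its interior is empty. The interior of each remaining half misses $U'$ or $U$. This interior, and hence its closure, is covered by $k-1$ members, so the induction hypothesis applies. Taking $P=\R^d$ completes the proof.
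\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:pair}]
Put $r=g/2$, so that $2^{2^r}\ge n$. Suppose that any two vertices, equal or not, have a common in-neighbor. Then, for every list of $2^i$ vertices, some vertex has walks of length exactly $i$ to all of them. This is trivial for $i=0$. For the induction step, apply the statement to the two halves of the list and take a common in-neighbor of the two resulting vertices.

Let $H$ have an arc $(v,w)$ whenever there is a walk of length exactly $r$ from $v$ to $w$. A closed walk of length $r$ or $2r$ would contain a cycle of length at most $g$. Hence, $H$ has no loops and no opposite arcs. In particular, every nonempty set $X$ of vertices contains a vertex with fewer than $|X|/2$ in-neighbors of $H$ in $X$.

Let $X_0$ be the set of all vertices. As long as $X_{i-1}$ is nonempty, choose such a vertex $v_i\in X_{i-1}$, and let $X_i$ be the set of its in-neighbors of $H$ in $X_{i-1}$. Then, $X_i$ is the set of common in-neighbors of $v_1,\ldots,v_i$ in $H$, and $|X_i|<n/2^i$. Thus, $X_i$ is empty for some $i\le2^r$. This contradicts the first paragraph, applied to the list $v_1,\ldots,v_i$ padded with repetitions to length $2^r$.
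\end{proof}

\section{Proofs for Section \ref{sc:gap}}
\label{ap:gap}

\subsection{Upper Bound on the Size of a Cover}

\begin{proof}[Proof of Proposition \ref{pr:cover}]
There are at most $\sum_{i=2}^gn^i/i\le n^g$ cycles of length at most $g$. Hence, $|\Lambda_0|\le2n^g$ and $|\Lambda_j|\le3n^g$. We use four types of polyhedra:
\begin{enumerate}[label=(\alph*)]
\item for $j\in[n]$ and $\lambda\in\Lambda_j$, the set where $0\le\lambda\le\lambda'$ for all $\lambda'\in\Lambda_j$;
\item for $\lambda\in\Lambda_0$, the half-space $\{\lambda\le0\}$;
\item the set where $s_j\ge5$ for all $j\in[n]$;
\item for $(a,b,a',b')\in[n]^4$, the set defined by
\begin{gather}
s_a\le10,\qquad s_b\le10,\qquad \mu_{aa'}\le0,\qquad \mu_{bb'}\le0,\nonumber\\
4s_j+u_{ja}+u_{jb}\ge40\quad\text{for all }j\notin\{a,b\}.\label{eq:wall}
\end{gather}
\end{enumerate}
Their number is at most $3n^{g+1}+2n^g+1+n^4\le2n^{g+2}$.

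A set of type (a) lies in $B_j$, so $f_n=\varphi_j=\lambda$ on it. All the units vanish on the sets of types (b) and (c). On a set of type (d), we have $\varphi_a=\varphi_b=0$. If $\varphi_j$ were positive at one of its points for some $j\notin\{a,b\}$, then
\[
4s_j+u_{ja}+u_{jb}<20+s_a+s_b\le40,
\]
contrary to \eqref{eq:wall}. Thus, $f_n$ is affine on every listed set.

It remains to check that these sets cover $\R^{n^2}$. A point with $f_n(\x)>0$ lies in a set of type (a). Suppose that $f_n(\x)=0$ and that $\x$ lies in no set of type (b) or (c). All the functions of $\Lambda_0$ are then positive at $\x$, and $W=\{k\colon s_k\le10\}$ is nonempty. Form the digraph on $W$ whose arcs are the pairs $e$ with $u_e\le40$. By \eqref{eq:common}, it has no cycle of length at most $g$. Lemma \ref{lm:pair} gives $a,b\in W$ with no common in-neighbor.

If $j\notin W$, then $4s_j>40$. If $j\in W\setminus\{a,b\}$, then $u_{ja}>40$ or $u_{jb}>40$. Since all coordinates are positive, \eqref{eq:wall} holds. Finally, $\varphi_a(\x)=\varphi_b(\x)=0$ implies that $\mu_{aa'}(\x)\le0$ and $\mu_{bb'}(\x)\le0$ for some $a',b'$. Hence, $\x$ lies in a set of type (d).
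\end{proof}

\subsection{Consequences of Theorem \ref{th:main}}

\begin{proof}[Proof of Corollary \ref{cr:extremal}]
The upper bound is Proposition \ref{pr:upper}. For the lower bound, put $L=\log_2\log_2q$ and $n=\lfloor q^{1/(3L)}\rfloor$. Then, $g+2\le2L+4$, so $2n^{g+2}\le q$ for large $q$. Theorem \ref{th:main} gives
\[
\log_2\kappa_{\max}(q)\ge\big(\tfrac18-o(1)\big)q^{1/(15L)},
\]
which exceeds $q^{1/(16L)}$ for large $q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cr:exponent}]
By \cite[Proposition 1]{Goujon2024}, $\kappa_f$ is at most the largest number of regions of an arrangement of $\binom{\rho_f}{2}$ hyperplanes in $\R^d$. This number is at most $\big(1+\binom{\rho_f}{2}\big)^d\le q_f^{2d}$.

For the lower bound, take $n=\lfloor\sqrt d\rfloor$ and regard $f_n$ as a function on $\R^d$ that ignores the last $d-n^2$ coordinates. Its cover number does not increase. Its partition number does not decrease, because a convex partition induces on each affine subspace a convex partition with no more regions \cite[Lemma 1]{Goujon2024}. Theorem \ref{th:main} now yields $\eta(d)=\Omega\big(n^{1/5}/(\log n\log\log n)\big)$.
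\end{proof}

\begin{proof}[Proof of Corollary \ref{cr:geometric}]
Take the polyhedra $\{\varphi_j>0\}$, which are the interiors of the $B_j$. The complement of their union is the union of the sets of types (b), (c), and (d) above. Given a decomposition of this complement, add the at most $3n^{g+1}$ sets of type (a). Their interiors are pairwise disjoint and lie in $\{f_n>0\}$. After discarding all sets with empty interior, we obtain a linear convex partition of $f_n$. The decomposition thus has at least $\kappa_{f_n}-3n^{g+1}$ members.
\end{proof}

\section{Proofs for Section \ref{sc:lower}}
\label{ap:lower}

\subsection{From Convex Regions to Families of Digraphs}

\begin{proof}[Proof of Proposition \ref{pr:reduction}]
Fix a linear convex partition $\Pi$ of $h$ with $M$ regions. For distinct $P,P'\in\Pi$, choose a nonconstant affine function $\ell_{PP'}$ that is nonnegative on $P$ and nonpositive on $P'$.

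\medskip
{\em Step 1: One inequality for each region and each player.}
For $P\in\Pi$, let
\[
P^-=\{\x\in P\colon h(\x)<1/2\text{ and }\lambda(\x)\ge1\text{ for all }\lambda\in\Lambda_0\}.
\]
This set is convex because $h$ is affine on $P$. Fix $j\in[n]$. At a point of $P^-$, we have $f_n<1$, so $\mu_{jk}<1$ for some $k$. The image of $P^-$ under the affine map $\x\mapsto(1-\mu_{jk}(\x))_{k\in[n]}$ is therefore a convex set that misses the open negative orthant. Separating the two sets gives weights $w_1,\ldots,w_n\ge0$, not all zero and depending on $P$ and $j$, such that
\begin{equation}
\label{eq:certificate}
L_{Pj}(\x):=w_j(s_j-4)+\sum_{k\ne j}w_k(u_{jk}-s_k+1)\ge0\qquad\text{for all }\x\in P^-.
\end{equation}
If $P^-$ is empty, any such weights will do. Put $S(P,j)=\{k\ne j\colon w_k>0\}$.

\medskip
{\em Step 2: Choice of $V$.}
Let $V$ be a uniformly random subset of $[n]$. By symmetry, $|V|\ge n/2$ with probability at least $1/2$. The probability that $V$ contains a set $S(P,j)$ of size greater than $t$ is at most $Mn2^{-t-1}<1/2$. We may therefore fix $V$ such that $|V|\ge n/2$ and
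\begin{equation}
\label{eq:small}
S(P,j)\subseteq V\quad\Longrightarrow\quad|S(P,j)|\le t.
\end{equation}

\medskip
{\em Step 3: Encoding of the digraphs.}
Enumerate the possible arcs on $V$ as $e_1,\ldots,e_E$. Choose a point $\x^\circ$ in the open set defined by
\[
3<s_k<4\ \ (k\in[n]),\qquad 1<u_{e_i}<2\ \ (i\in[E]),\qquad u_e>41g\ \ (\text{all other }e),
\]
such that no $\ell_{PP'}$ vanishes at $\x^\circ$. Let $\mathbf{v}_i$ be the coordinate vector of $u_{e_i}$, and let $\mathbf{v}_{E+1}$ be the sum of the coordinate vectors of the $s_k$ with $k\notin V$. For $G\in\G_t(V)$, put
\begin{equation}
\label{eq:points}
\x(G)=\x^\circ+\sum_{i\in[E]\colon e_i\notin G}\tau^i\,\mathbf{v}_i+\tau^{E+1}\mathbf{v}_{E+1}.
\end{equation}
The finitely many values $\ell_{PP'}(\x(G))$ and $L_{Pj}(\x(G))$ are polynomials in $\tau$. Fix $\tau>41g$ so large that each nonzero polynomial among them has the sign of its leading coefficient.

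The polynomials $\ell_{PP'}(\x(G))$ are nonzero because their constant terms are nonzero. Hence, $\x(G)$ lies in exactly one region, and it lies in $P$ if and only if $\ell_{PP'}(\x(G))>0$ for all $P'\ne P$. The nonempty sets among
\[
C_P=\{G\in\G_t(V)\colon\x(G)\in P\}
\]
thus partition $\G_t(V)$ into at most $M$ classes.

\medskip
{\em Step 4: Property (i).}
An arc is missing from $G\cap G'$ if and only if it is missing from $G$ or from $G'$. By \eqref{eq:points}, the terms of the polynomial $\ell_{PP'}(\x(G\cap G'))$ are those that occur in $\ell_{PP'}(\x(G))$ or in $\ell_{PP'}(\x(G'))$, with the same coefficients. Its leading term is therefore the leading term of one of these two polynomials. If $G,G'\in C_P$, both leading coefficients are positive for every $P'\ne P$. It follows that $G\cap G'\in C_P$.

\medskip
{\em Step 5: Property (ii).}
Let $G\in C_P$. We first show that $\x(G)\in P^-$. All coordinates of $\x(G)$ exceed $1$. Since $G$ is acyclic, every cycle on $[n]$ contains an arc $e\notin G$, and $u_e>41g$ for such an arc. Hence, all functions of $\Lambda_0$ are at least $1$ at $\x(G)$. If $j\notin V$, then $s_j>5$. If $j\in V$, the inequality $t<|V|-1$ gives $k\in V\setminus\{j\}$ with $(j,k)\notin G$, and then $u_{jk}>s_k$. Thus, $f_n(\x(G))=0$ and $h(\x(G))<1/2$, as required.

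Now let $j\in V$. By \eqref{eq:certificate}, we have $L_{Pj}(\x(G))\ge0$. The coefficient of $\tau^{E+1}$ in this polynomial is $-\sum_{k\notin V}w_k$, so it must vanish. Therefore, $S(P,j)\subseteq V$, and \eqref{eq:small} gives $|S(P,j)|\le t$. Suppose that $G$ contained $\{j\}\times S(P,j)$. At $\x(G)$, we would have $s_j-4<0$ and $u_{jk}-s_k+1<0$ for all $k\in S(P,j)$. Since the weights are not all zero, this would give $L_{Pj}(\x(G))<0$, a contradiction. Property (ii) therefore holds with $S(C_P,j)=S(P,j)$.
\end{proof}

\subsection{Size of Admissible Partitions}

\begin{proof}[Proof of Theorem \ref{th:comb}]
Consider an admissible partition into $M\le2^{t-1}$ classes, and suppose that $m=|V|\ge2^{14}t^5$. Put
\[
p=4t/m,\qquad K=16t^2 .
\]

{\em Step 1: States and their potential.}
A state is a pair $(A,Z)$, where $A\subseteq V$ is a set of {\em frozen} vertices and $Z\in\G_t(V)$ has all its tails in $A$. Let $\G(A,Z)$ consist of the digraphs of $\G_t(V)$ whose arcs with tail in $A$ are exactly those of $Z$. This family contains $Z$ and is closed under intersection.

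A class $C$ is {\em alive} if it meets $\G(A,Z)$. By Property (i), the family $C\cap\G(A,Z)$ then has a least member. We write it as $Z\cup F_C$, where $F_C$ has no tail in $A$, and call $F_C$ the {\em demand} of $C$. Let $R_C$ be the set of tails of $F_C$, so that $|F_C|\le t|R_C|$. The class that contains $Z$ is alive, and it is the only alive class with an empty demand.

An alive class is given the weight $2K-\min(|F_C|,K)$, and every other class the weight $0$. Let $\Psi$ be the total weight and $N\ge1$ the number of alive classes. Then,
\begin{equation}
\label{eq:potential}
KN\le\Psi\le2KN .
\end{equation}
We start from $(\emptyset,\emptyset)$ and, as long as $N\ge2$, make one of the two moves below. Both shrink $\G(A,Z)$, so a class that has ceased to be alive never becomes alive again. For $v\in V$, let $N_v$ be the number of alive classes with $v\in R_C$.

\medskip
{\em Step 2: The first move.}
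If $N_v\ge pN$ for some $v$, we pass to the state $(A\cup\{v\},Z)$. The classes with $v\in R_C$ cease to be alive. The others keep their least members and their weights. By \eqref{eq:potential}, the potential decreases by at least $KpN\ge p\Psi/2$.

\medskip
{\em Step 3: The second move.}
Suppose now that $N\ge2$ and that $N_v<pN$ for all $v$. Some alive class has a nonempty demand, so $pN>1$. Moreover,
\[
\sum_{C\text{ alive}}|R_C|=\sum_{v\in V}N_v<4tN.
\]
Call an alive class {\em light} if $|R_C|<16t$. More than $3N/4$ classes are light, and every light class satisfies $|F_C|<K$. Say that an ordered pair $(C,D)$ of alive classes {\em overlaps} if $R_C\cap R_D\ne\emptyset$. The number of overlapping pairs is at most $\sum_vN_v^2\le mp^2N^2$.

For a light class $D$, consider the move to the state $(A\cup R_D,Z\cup F_D)$. Let $\Delta(C,D)$ be the resulting decrease in the weight of the alive class $C$. It is an integer, and $\Delta(C,D)\ge-K$ in all cases.

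Assume that $(C,D)$ does not overlap. If $C$ ceases to be alive, then $\Delta(C,D)\ge K$. If it stays alive, its new least member contains its old one. Since no tail of $F_C$ has been frozen, its new demand contains $F_C$. In both cases, $\Delta(C,D)\ge0$. If, in addition, $C$ is light and $\Delta(C,D)=0$, then its demand is unchanged, which means that
\[
Z\cup F_D\cup F_C\in C .
\]
This digraph is symmetric in $C$ and $D$, and the classes are disjoint. We conclude that
\begin{equation}
\label{eq:contest}
\Delta(C,D)+\Delta(D,C)\ge1
\end{equation}
whenever $C$ and $D$ are distinct light classes that do not overlap.

The number of ordered pairs to which \eqref{eq:contest} applies is at least $\frac{9}{16}N^2-N-mp^2N^2$. Since $N<pN^2$, we obtain
\begin{align*}
\sum_{D\text{ light}}\ \sum_{C\text{ alive}}\Delta(C,D)
&\ge\frac12\Big(\frac9{16}-p-mp^2\Big)N^2-Kmp^2N^2\\
&=\Big(\frac9{32}-\frac{2t+8t^2+256t^4}{m}\Big)N^2\ \ge\ \frac{N^2}{4}.
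\end{align*}
There are at most $N$ light classes. For one of them, the potential therefore decreases by at least $N/4\ge\Psi/(8K)$. We make this move. It adds fewer than $K$ arcs to $Z$, and every vertex that it freezes is the tail of one of these arcs.

\medskip
{\em Step 4: The final state.}
After $a$ moves of the first kind and $b$ moves of the second kind, we have
\[
K\le\Psi\le2KM\exp\Big(-\frac{ap}{2}-\frac{b}{8K}\Big).
\]
Since $\ln(2M)<t$, it follows that $a<2t/p=m/2$ and $b<8Kt$. The process thus stops, in a state $(A,Z)$ with exactly one alive class $C$. In this state, $|Z|<8K^2t=2^{11}t^5$. The number of vertices that are frozen or incident with an arc of $Z$ is at most
\[
a+2|Z|<m/2+2^{12}t^5<m .
\]
Choose a vertex $j$ that is neither, and put $G=Z\cup(\{j\}\times S(C,j))$. The vertex $j$ has no incoming arc and at most $t$ outgoing arcs, so $G\in\G_t(V)$. As $j\notin A$, we have $G\in\G(A,Z)$. Hence, $G$ belongs to the only alive class $C$, which contradicts Property (ii).
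\end{proof}

\subsection{Separation Between Covers and Partitions}

\begin{proof}[Proof of Theorem \ref{th:main}]
The bound on $q_{f_n}$ is Proposition \ref{pr:cover}. Let $M=\kappa_h$ and $t=\lfloor\log_2(Mn)\rfloor+1$, so that $2^{t-1}\le Mn<2^t$. We claim that $t>n^{1/5}/8$. This is clear if $t\ge n/2-1$, because $n\ge4$. Otherwise, Proposition \ref{pr:reduction} gives an admissible partition of $\G_t(V)$ into at most $M\le2^{t-1}$ classes, with $|V|\ge n/2$. Theorem \ref{th:comb} yields $n<2^{15}t^5$, which proves the claim. Therefore,
\[
\kappa_h=M\ge\frac{2^t}{2n}>\frac{1}{2n}\,2^{n^{1/5}/8}.\qedhere
\]
\end{proof}

\end{document}
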